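\documentclass[12pt,envcountsame,envcountsect,runningheads,fleqn]{llncs}
\usepackage[a4paper,margin=2.52cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\V}{\forall}
\newcommand{\E}{\exists}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Self}{\mathtt{Self}}
\newcommand{\LP}{\mathcal{L}_\Phi}
\newcommand{\Lsp}{\mathcal{L}_\Phi^{sp}}
\newcommand{\Lext}{\mathcal{L}_\Phi^{sp+}}
\newcommand{\ALCreg}{\mathcal{ALC}_{reg}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cmp}{\trianglelefteq}
\newcommand{\myend}{\mbox{}\hfill{\scriptsize$\vartriangleleft$}}

\title{A Uniform Hennessy-Milner Property for\\ Bisimulation-Based Comparisons in Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Uniform Hennessy-Milner Property for Comparisons}
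\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Divroodi and Nguyen proved a Hennessy-Milner theorem for semi-positive concepts and comparisons between finitely branching interpretations. It concerns the 32 description logics obtained from a variant of PDL by adding any of inverse roles, nominals, number restrictions, the universal role and local reflexivity. We study a uniform version for arbitrary interpretations: for each finite set $\Gamma$ of concepts, preservation of a fixed finite set of semi-positive concepts should yield a comparison between interpretations that agree with the given ones on~$\Gamma$. We prove that this holds, for all finite signatures, in exactly the eight logics without number restrictions and local reflexivity. In the four logics with number restrictions but without inverse roles and local reflexivity, it holds once one definable role constructor is admitted in semi-positive concepts. In the other twenty logics, over a large enough signature, no class of concepts preserved by comparisons has the property. For the first twelve logics we obtain a separation theorem and a syntactic description of the preserved concepts.
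\end{abstract}

\section{Introduction}

The theorem of Hennessy and Milner~\cite{HM85} turns logical information into structural information: in finitely branching systems, states with the same modal theory are bisimilar. For languages without negation, the matching structural notion keeps both transition conditions of bisimulation and transfers atomic facts in one direction only. Kurtonina and de Rijke~\cite{KR97} studied it under the name of directed simulation.

Divroodi and Nguyen~\cite{DN13} developed this notion, which they called a comparison, for description logics (DLs); see also their later article~\cite{DN17}. Their logics $\LP$ extend $\ALCreg$, a variant of propositional dynamic logic (PDL), by a set $\Phi$ of features among $I$ (inverse roles), $O$ (nominals), $Q$ (number restrictions), $U$ (the universal role) and $\Self$ (local reflexivity). They showed that comparisons preserve semi-positive concepts. Their Hennessy-Milner theorem gives the converse for finitely branching interpretations, under a side condition when $U \in \Phi$.

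What remains of that theorem for arbitrary interpretations? For fragments of first-order logic one passes to saturated extensions and finds the relation there. Compactness then gives results about whole classes of models~\cite{BRV01,KR97}. This method does not apply to $\ALCreg$, which is not compact.

In this paper we allow the interpretations to be replaced by ones that agree with them on any prescribed finite set $\Gamma$ of concepts, negation included. We say that the \emph{uniform Hennessy-Milner property} holds if preservation of finitely many semi-positive concepts, depending on $\Gamma$ alone, guarantees a comparison between two such replacements. Neither finite branching nor saturation is assumed. We settle the question for every~$\Phi$.
\begin{itemize}
\item If $\Phi \subseteq \{I,O,U\}$ then the property holds, with finite replacements. For these logics it implies the theorem of~\cite{DN13}.
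\item If $Q \in \Phi \subseteq \{O,Q,U\}$ then it fails, but it is restored by admitting roles that count the siblings of their target. Such roles are definable in $\LP$.
\item If $\Self \in \Phi$ or $\{Q,I\} \subseteq \Phi$ then it fails for every class of concepts of $\LP$ that are preserved by comparisons.
\end{itemize}
The negative results need two role names and a fixed number of concept names. Over such a signature we also find that the converse of the preservation theorem of~\cite{DN13} (every preserved concept is equivalent to a semi-positive one) holds iff $\Phi \subseteq \{I,O,U\}$.

Converses of this kind are known for basic modal logic~\cite{KR97,ALR25}, for many of its axiomatic extensions~\cite{Dv26}, and for modal and coalgebraic $\mu$-calculi~\cite{DH00,EV17}. The results on $\mu$-calculi produce fixpoint formulas that need not lie in PDL. The failures we find are analogous to those for first-order logic on finite structures~\cite{AG87,Ku22}. The closest results for PDL known to us are the Craig interpolation theorems for PDL~\cite{Bor25} and converse PDL~\cite{KTV25}, which are proved with cyclic proof systems and concern logics without nominals or counting. Our proofs are semantic. They use Fischer-Ladner types~\cite{FL79}, mosaics as in work on interpolant existence~\cite{Art20,JKW26}, and gluing of fragments as in~\cite{EH85}. The counting step in Lemma~\ref{lem:def} is a one-step Lyndon theorem in the sense of~\cite{EV17}.

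\section{Notation and Semantics}

We follow~\cite{DN13}. A signature consists of finite sets $\Sigma_C$, $\Sigma_R$, $\Sigma_I$ of concept names $A,B$, role names $r,s$ and individual names $a$. Let $\Phi \subseteq \{I,O,Q,U,\Self\}$. The \emph{basic roles} are the role names and, if $I \in \Phi$, their inverses $r^-$. The \emph{atoms} are the concept names, the nominals $\{a\}$ if $O \in \Phi$, and the concepts $\E r.\Self$ if $\Self \in \Phi$. The language $\LP$ is generated as follows.
\begin{itemize}
\item Roles are built from basic roles, $\varepsilon$ and tests $C?$ by $\circ$, $\sqcup$ and $^*$.
\item Concepts are built from atoms, $\top$ and $\bot$ by $\lnot$, $\sqcap$, $\sqcup$, $\E R.C$ and $\V R.C$.
\item If $Q \in \Phi$ then ${\geq}n\,R.C$ and ${\leq}n\,R.C$ are concepts for every basic role $R$.
\item If $U \in \Phi$ then $\E U.C$ and $\V U.C$ are concepts.
\end{itemize}
Thus roles are in the converse normal form of~\cite{DN13}.

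An interpretation $\mI$ has a non-empty domain $\Delta^\mI$ and assigns subsets $A^\mI$, binary relations $r^\mI$ and elements $a^\mI$ to the names. The constructors have their usual meaning. In particular, $\varepsilon$ is the identity, $C?$ is the identity on $C^\mI$, $U$ is the full relation, and $\E r.\Self$ holds at the elements with an $r$-loop.

A \emph{walk} from $y_0$ is a sequence $y_0R_1y_1\ldots R_ny_n$, where $n \geq 0$, each $R_i$ is a basic role and $R_i^\mI(y_{i-1},y_i)$ holds. An element is \emph{named} if it satisfies a nominal of $\LP$. So no element is named when $O \notin \Phi$.

\section{Semi-Positive Concepts and Sibling Roles}

The set $\Lsp$ of \emph{semi-positive concepts}~\cite{DN13} is defined together with existential and universal roles. In the following clauses, $C$ ranges over $\Lsp$.
\begin{itemize}
\item \emph{Existential roles} are built from basic roles, $\varepsilon$ and tests $C?$ by $\circ$, $\sqcup$, $^*$.
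\item \emph{Universal roles} are built from basic roles, $\varepsilon$ and tests $(\lnot C)?$ by $\circ$, $\sqcup$, $^*$.
\item $\Lsp$ contains the atoms, $\top$ and $\bot$. It is closed under $\sqcap$, $\sqcup$, $\E R.C$ for existential $R$, and $\V R.C$ for universal $R$. It is also closed under ${\geq}n\,R.C$, ${\leq}n\,R.\lnot C$, $\E U.C$ and $\V U.C$ whenever $\LP$ allows them.
\end{itemize}

Suppose $Q \in \Phi$ and let $E$ be a Boolean combination of number restrictions on a role name~$r$. The \emph{sibling role} $r[E]$ consists of the pairs $\tuple{x,y} \in r^\mI$ such that $E$ is true at $x$ when $y$ is left out of the counts. The qualifying concepts are still evaluated in~$\mI$.

\begin{example}\label{ex:sib}
The role $r[{\geq}1\,r.A]$ leads from $x$ to an $r$-successor $y$ whenever $x$ has another $r$-successor in $A$. It is equivalent to
\[ \big(({\geq}2\,r.A)? \circ r \circ A?\big) \sqcup \big(({\geq}1\,r.A)? \circ r \circ (\lnot A)?\big). \]
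\end{example}

Every sibling role abbreviates a role of $\LP$ in the same way: distinguish cases by the qualifying concepts true at $y$, and raise the corresponding numbers by one.

The set $\Lext$ of \emph{extended semi-positive concepts} is defined like $\Lsp$, with one more clause when $Q \in \Phi$. If $E$ is built by $\sqcap$ and $\sqcup$ from $\top$, $\bot$ and concepts ${\geq}n\,r.C$, ${\leq}n\,r.\lnot C$ with $C \in \Lext$, then $r[E]$ is existential and $r[\lnot E]$ is universal. Thus $\Lext$ is a fragment of $\LP$, and $\Lext = \Lsp$ when $Q \notin \Phi$.

\section{Comparisons for Arbitrary Interpretations}

A relation $Z \subseteq \Delta^\mI \times \Delta^{\mI'}$ is an \emph{$\LP$-comparison} from $\mI$ to $\mI'$~\cite{DN13} if the following hold for all $a \in \Sigma_I$, all $\tuple{x,x'} \in Z$ and all basic roles $R$:
\begin{enumerate}
\item[(1)] $Z(a^\mI,a^{\mI'})$;
\item[(2)] every atom true at $x$ is true at $x'$;
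\item[(3)] for every $R$-successor $y$ of $x$ there is an $R$-successor $y'$ of $x'$ with $Z(y,y')$;
\item[(4)] for every $R$-successor $y'$ of $x'$ there is an $R$-successor $y$ of $x$ with $Z(y,y')$;
\item[(5)] if $Q \in \Phi$ then $Z$ contains a bijection from the $R$-successors of $x$ to those of $x'$;
\item[(6)] if $U \in \Phi$ then $Z$ has domain $\Delta^\mI$ and range $\Delta^{\mI'}$.
\end{enumerate}
If the converse of (2) also holds then $Z$ is an \emph{$\LP$-bisimulation}, and related elements satisfy the same concepts of $\LP$~\cite{DN15}. A concept $C$ is \emph{preserved} if $Z(x,x')$ and $x \in C^\mI$ imply $x' \in C^{\mI'}$ for every $\LP$-comparison $Z$.

\begin{lemma}\label{lem:pres}
Every concept of $\Lext$ is preserved, even by relations satisfying only (2)--(6).
\end{lemma}

\begin{proof}
As in \cite[Lemma~4.2]{DN13}, one shows by simultaneous induction that the concepts are preserved, that existential roles satisfy (3), and that universal roles satisfy~(4). Condition (1) is not used. Only sibling roles are new. Let $h$ be the bijection given by (5) for $\tuple{x,x'}$ and $r$. It maps the successors other than $y$ onto the successors other than $h(y)$. By the inductive assumption, if $\tuple{x,y}$ belongs to $r[E]$ then so does $\tuple{x',h(y)}$. This gives (3) for $r[E]$ and, by contraposition, (4) for $r[\lnot E]$. \myend
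\end{proof}

Let $\Theta$ and $\Gamma$ be sets of concepts of $\LP$. We write:
\begin{itemize}
\item $(\mI,x) \leq_\Theta (\mI',x')$ if every concept of $\Theta$ true at $x$ is true at $x'$, and the same holds for $a^\mI$ and $a^{\mI'}$ for every $a \in \Sigma_I$;
\item $(\mI,x) \equiv_\Gamma (\mI',x')$ if $\leq_\Gamma$ holds in both directions;
\item $(\mI,x) \cmp (\mI',x')$ if some $\LP$-comparison from $\mI$ to $\mI'$ contains $\tuple{x,x'}$;
\item $(\mI,x) \cmp_\Gamma (\mI',x')$ if there are $(\mJ,y)$ and $(\mJ',y')$ with
\[ (\mI,x) \equiv_\Gamma (\mJ,y) \cmp (\mJ',y') \equiv_\Gamma (\mI',x'). \]
\end{itemize}

In this notation, \cite[Theorem~4.6]{DN13} says that $\leq_{\Lsp}$ and $\cmp$ coincide on finitely branching interpretations. When $U \in \Phi$, it assumes in addition that $\Sigma_I \neq \emptyset$ and both interpretations are finite, or that in both of them every element is reachable from an individual.

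The two relations differ on arbitrary interpretations. Take an ordinal $\alpha$ with its predecessors, interpret $r$ as $>$, leave the other names empty, and put all individuals at one extra isolated element. For cardinality reasons two different ordinals give pointed interpretations that agree on all concepts, yet (3) and (4) can only relate equal ordinals. This is why we use $\cmp_\Gamma$.

A set $F$ of preserved concepts of $\LP$ has the \emph{uniform Hennessy-Milner property} if, for every finite set $\Gamma$ of concepts of $\LP$, there is a finite $\Theta \subseteq F$ such that $\leq_\Theta$ implies $\cmp_\Gamma$. The following is our main result.

\begin{theorem}[The Uniform Hennessy-Milner Property]\label{thm:main}
Suppose $\Phi \subseteq \{I,O,U\}$ or $\Phi \subseteq \{O,Q,U\}$. From any finite set $\Gamma$ of concepts of $\LP$ one can compute a finite set $\Theta \subseteq \Lext$ such that, for all interpretations $\mI$, $\mI'$ and all $x \in \Delta^\mI$, $x' \in \Delta^{\mI'}$,
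\[ (\mI,x) \leq_\Theta (\mI',x') \quad\text{implies}\quad (\mI,x) \cmp_\Gamma (\mI',x'). \]
If $Q \notin \Phi$ then $\Theta \subseteq \Lsp$, and the interpretations witnessing $\cmp_\Gamma$ can be chosen finite.
\end{theorem}

The proof is given in the appendix.

\begin{corollary}\label{cor:HM}
Suppose $\Phi \subseteq \{I,O,U\}$ or $\Phi \subseteq \{O,Q,U\}$. For arbitrary interpretations, $(\mI,x) \leq_{\Lext} (\mI',x')$ iff $(\mI,x) \cmp_\Gamma (\mI',x')$ for every finite set $\Gamma$ of concepts of $\LP$.
\end{corollary}

One direction is Theorem~\ref{thm:main}. The other is Lemma~\ref{lem:pres}, applied with singleton sets $\Gamma$.

For $\Phi \subseteq \{I,O,U\}$ this corollary implies \cite[Theorem~4.6]{DN13}. Let $\Gamma_k$ represent the finitely many inequivalent concepts of depth at most $k$ that use only basic roles. If $U \in \Phi$, add $\E U.C$ for each of these concepts $C$. Then $\cmp_{\Gamma_k}$ implies that (2)--(4) can be maintained for $k$ steps from $\tuple{x,x'}$ and from each $\tuple{a^\mI,a^{\mI'}}$. If $U \in \Phi$, it also gives every element such a partner. Under finite branching, the pairs that survive for all $k$ satisfy (1)--(4), and either side condition on $U$ gives~(6).

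\section{Separation by Semi-Positive Concepts}

Because $\Theta$ does not depend on the interpretations, Theorem~\ref{thm:main} applies to whole definable classes. A concept $E$ \emph{separates} $C$ from $D$ if $C^\mI \subseteq E^\mI$ and $E^\mI \cap D^\mI = \emptyset$ for every~$\mI$.

\begin{theorem}\label{thm:sep}
Suppose $\Phi \subseteq \{I,O,U\}$ or $\Phi \subseteq \{O,Q,U\}$, and let $C$, $D$ be concepts of $\LP$. Exactly one of the following holds:
\begin{itemize}
\item some concept of $\Lext$ separates $C$ from $D$;
\item $(\mI,x) \cmp (\mI',x')$ for some $\mI$, $\mI'$, $x \in C^\mI$ and $x' \in D^{\mI'}$.
\end{itemize}
If $Q \notin \Phi$ then the interpretations in the second alternative can be chosen finite.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pres}, the alternatives exclude each other. Take $\Theta$ for $\Gamma = \{C,D\}$. Let $W$ be $U$ if $U \in \Phi$, and the star of the union of the basic roles otherwise. Let $\Theta'$ consist of $\Theta$ and, if $O \in \Phi$, of all $\E W.(\{a\} \sqcap \theta)$ with $a \in \Sigma_I$ and $\theta \in \Theta$. For each instance of $C$ in any interpretation, form the conjunction of the members of $\Theta'$ true there. Let $E$ be the disjunction of these finitely many conjunctions.

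If $E$ does not separate $C$ from $D$ then there are $x \in C^\mI$ and $x' \in D^{\mI'}$ such that every member of $\Theta'$ true at $x$ is true at $x'$. By Theorem~\ref{thm:main}, it suffices to arrange that $\Theta$ is also preserved at the individuals.
\begin{itemize}
\item Case $O \notin \Phi$: Reinterpret all individual names as $x$ in $\mI$ and as $x'$ in $\mI'$.
\item Case $\{O,U\} \subseteq \Phi$: The choice of $\Theta'$ already guarantees it.
\item Case $O \in \Phi$, $U \notin \Phi$: The choice of $\Theta'$ guarantees it when $a^\mI$ is reachable from $x$. Replace $\mI$ by the disjoint union of its part reachable from $x$ and a copy of $\mI'$, and interpret every other $a$ as the copy of $a^{\mI'}$. Truth in the reachable part is unchanged. The map from the copy to $\mI'$ satisfies (2)--(5), so Lemma~\ref{lem:pres} covers these individuals. \myend
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:conv}
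Suppose $\Phi \subseteq \{I,O,U\}$ or $\Phi \subseteq \{O,Q,U\}$. A concept of $\LP$ is preserved iff it is equivalent to a concept of $\Lext$. If $\Phi \subseteq \{I,O,U\}$ then preservation by comparisons between finite interpretations already implies equivalence to a semi-positive concept.
\end{corollary}

This is the case $D = \lnot C$ of Theorem~\ref{thm:sep}.

\section{Limits of the Uniform Property}

We now show that the sibling roles and the restriction on $\Phi$ are both needed in Theorem~\ref{thm:main}.

\begin{example}\label{ex:bad}
Write $S$ for $\E s.\Self$, and let
\begin{align*}
C_Q &= \E\big(s[{\geq}1\,s.A] \circ r\big)^*.(B \sqcap \V r.\bot),\\
C_\Self &= \V(T \circ r)^*.B, \quad\text{where } T = s \circ \big(S? \sqcup ((\lnot S)? \circ s)\big).
\end{align*}
If $Q \in \Phi$ then $C_Q$ is preserved by Lemma~\ref{lem:pres}.

If $\Self \in \Phi$ then $C_\Self$ is preserved, because $T$ satisfies~(4). Indeed, answer the first $s$-step by (4), reaching a pair $\tuple{u,u'} \in Z$. If $u'$ has no $s$-loop then neither has $u$, and (4) answers the second step. If both have loops then both stop. If only $u'$ has a loop then (4), applied to that loop, gives an $s$-successor of $u$ related to $u'$. \myend
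\end{example}

\begin{theorem}\label{thm:notsp}
Suppose $Q \in \Phi$ or $\Self \in \Phi$, and the signature has at least two role names and two concept names. Then $C_Q$, respectively $C_\Self$, is not equivalent to any concept of $\Lsp$, even on finite interpretations. Moreover, $\Lsp$ lacks the uniform Hennessy-Milner property.
\end{theorem}

\begin{theorem}\label{thm:never}
Suppose $\Self \in \Phi$ or $\{Q,I\} \subseteq \Phi$, and the signature has at least two role names and thirteen concept names. There are concepts $C$, $D$ of $\LP$ such that no $\LP$-comparison relates an instance of $C$ to an instance of $D$, and no preserved concept of $\LP$ separates $C$ from~$D$. Moreover, no set of preserved concepts of $\LP$ has the uniform Hennessy-Milner property.
\end{theorem}

Both theorems are proved in the appendix.

\section{Conclusions}

We have determined, for all 32 logics of~\cite{DN13} and all large enough finite signatures, whether the Hennessy-Milner theorem for comparisons has a uniform version for arbitrary interpretations. It has one in eight logics with semi-positive concepts, in four more with sibling roles, and in none of the other twenty. We have not optimized the size of $\Theta$, and we leave open whether the preserved concepts of those twenty logics have a natural syntax.

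\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

We label each element of $\mI'$ by the types of $\mI$ that could still be related to it after a number of refinement rounds. These labels are definable in $\Lext$. From sufficiently refined labels we build an interpretation $\mJ'$ with a labelling that refinement no longer changes, and then read off $\mJ$ from that labelling.

\subsubsection*{Types.}
Eliminate $\V$ and $\leq$ from $\Gamma$ by negation. For each subconcept $\E R.C$ with $R \neq U$, take a finite automaton for the regular expression $R \circ C?$, whose letters are basic roles and tests. For a state $q$, the \emph{eventuality} $\tuple{q}$ is the concept saying that some walk from the current element is accepted from $q$, each test being evaluated at the element being visited. We replace $\E R.C$ by the eventuality of the initial state, and regard the tested concepts as the subconcepts of an eventuality. Enlarge $\Gamma$ to a finite set that contains all atoms, is closed under subconcepts, and contains the eventualities of all states of its automata.

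If $Q \in \Phi$, we enlarge $\Gamma$ twice more. Let $\mathit{Nom}$ be the disjunction of all nominals of $\LP$. Take any automaton $M$ used so far and any set $K$ of pairs $\tuple{a,q'}$, where $\{a\}$ is a nominal of $\LP$ and $q'$ is a state of $M$. The automaton $M^K$ is a copy of $M$ with these changes:
\begin{itemize}
\item every role transition into a state $q'$ is redirected to a new non-final state $\bar q'$;
\item $\bar q'$ has a transition $(\lnot\mathit{Nom})?$ to $q'$;
\item for $\tuple{a,q'} \in K$, $\bar q'$ has a transition $\{a\}?$ to a new final state without outgoing transitions.
\end{itemize}
First add the eventualities of all $M^K$, called \emph{stopping} eventualities, and their subconcepts. Then add ${\geq}1\,r.\tuple{q}$ for all role names $r$ and all eventualities $\tuple{q}$.

The \emph{type} $\tp(y)$ of an element is the set of members of $\Gamma$ true at it. The \emph{type graph} of an interpretation has the realized types as vertices. It has an $R$-edge from $\tp(y)$ to $\tp(z)$ whenever $z$ is an $R$-successor of $y$, for $R$ basic. A path $\tau_0R_1\tau_1\ldots R_n\tau_n$ in this graph \emph{fulfils} $\tuple{q}$ if some accepting run from $q$ reads the roles $R_1,\ldots,R_n$ and, after exactly $i$ of them, tests only members of $\tau_i$. We use two facts.
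\begin{itemize}
\item[(F1)] If a path from $\tau$ fulfils $\tuple{q}$ then $\tuple{q} \in \tau$. This follows by backward induction on the run, because all vertices and edges are realized.
\item[(F2)] Let $Q \in \Phi$, and let $\tuple{q} \in \tau$ not be fulfilled by the one-vertex path $\tau$. Then tests from $\tau$ followed by one $r$-transition lead from $q$ to some $q'$ with $({\geq}1\,r.\tuple{q'}) \in \tau$. To see this, take an accepting run at an element of type $\tau$.
\end{itemize}
In the situation of (F2), it suffices to fulfil $\tuple{q'}$ from an $r$-successor. We say that $\tuple{q}$ is \emph{deferred} to $\tuple{q'}$ at that successor.

\begin{lemma}\label{lem:truth}
Let $\lambda$ map the domain of an interpretation $\mJ$ to the vertices of a type graph. Suppose that, for all $u \in \Delta^\mJ$:
\begin{itemize}
\item[(a)] $u$ satisfies exactly the atoms in $\lambda(u)$;
\item[(b)] $\lambda$ maps $R$-edges to $R$-edges;
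\item[(c)] each eventuality in $\lambda(u)$ is fulfilled by the image of a walk from $u$;
\item[(d)] a concept ${\geq}n\,r.C$ of $\Gamma$ is in $\lambda(u)$ iff $C \in \lambda(u')$ for at least $n$ $r$-successors $u'$ of $u$;
\item[(e)] $\lambda$ is surjective if $U \in \Phi$.
\end{itemize}
Then $\tp(u) = \lambda(u)$ for all $u$.
\end{lemma}

\begin{proof}
We use induction on the concepts of $\Gamma$. Boolean cases hold because the vertices are realized types. Atoms, number restrictions and $\E U.C$ are covered by (a), (d) and (e). By the inductive assumption for tests, $u$ satisfies $\tuple{q}$ iff the image of some walk from $u$ fulfils it. By (b), (c) and (F1), this holds iff $\tuple{q} \in \lambda(u)$. \myend
\end{proof}

\subsubsection*{Labellings.}
Fix a graph $G$ whose vertices are subsets of $\Gamma$ and whose edges carry basic roles. A \emph{labelling} $L$ of an interpretation assigns a set $L(y)$ of vertices of $G$ to each element~$y$.

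When $Q \in \Phi$, an \emph{$L$-choice} for $\tuple{y,\tau,r}$ is a map $g$ on the $r$-successors $z$ of $y$ such that:
\begin{itemize}
\item $g(z) \in L(z)$, and $G$ has an $r$-edge from $\tau$ to $g(z)$;
\item a concept ${\geq}n\,r.C$ of $\Gamma$ is in $\tau$ iff $C \in g(z)$ for at least $n$ of these $z$.
\end{itemize}
An \emph{$L$-lift} of a walk $y_0R_1\ldots R_ny_n$ is a path $\tau_0R_1\ldots R_n\tau_n$ in $G$ with $\tau_i \in L(y_i)$ for all $i$. When $Q \in \Phi$, we also require for each $i \geq 1$ an $L$-choice $g$ for $\tuple{y_{i-1},\tau_{i-1},R_i}$ with $g(y_i) = \tau_i$.

Define the labelling $L^+$ by letting $\tau \in L^+(y)$ iff:
\begin{itemize}
\item[(i)] every walk from $y$ has an $L$-lift from $\tau$;
\item[(ii)] every eventuality in $\tau$ is fulfilled by an $L$-lift from $\tau$ of some walk from $y$;
\item[(iii)] if $Q \in \Phi$ then there is an $L$-choice for $\tuple{y,\tau,r}$ for every $r$.
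\end{itemize}
This operation is monotone. Also $L^+(y) \subseteq L(y)$, by (i) for the walk of length~0. Let $L^0(y)$ consist of the vertices all of whose atoms are true at $y$, and put $L^{j+1} = (L^j)^+$.

\begin{lemma}\label{lem:def}
From $\Gamma$, $G$, $j$ and a vertex $\tau$ one can compute a concept $\theta^j_\tau \in \Lext$ that holds, in every interpretation, exactly at the elements $y$ with $\tau \in L^j(y)$.
\end{lemma}

\begin{proof}
Let $\theta^0_\tau$ be the conjunction of the atoms in $\tau$. Given the concepts for $j$, we express (i)--(iii) for $L = L^j$.

Consider (iii). Let $n \geq 1$ bound the numbers in $\Gamma$. Apart from $g(z) \in L(z)$, the requirements on a choice depend only on the vector $c$ with $c(\sigma) = \min(n,\#g^{-1}(\sigma))$. Fix such a vector. Let $C_1,\ldots,C_k$ list each $\theta^j_\sigma$ exactly $c(\sigma)$ times, and let $C_0$ be the disjunction of the $\theta^j_\sigma$ with $c(\sigma) = n$. A map with $g(z) \in L(z)$ and vector $c$ exists iff there are distinct successors $z_1,\ldots,z_k$ satisfying $C_1,\ldots,C_k$ respectively, with all other successors satisfying~$C_0$. This is equivalent to the conjunction, over all $X \subseteq \{1,\ldots,k\}$, of
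\[ {\geq}\#X\;r.\bigsqcup_{i \in X} C_i \qquad\text{and}\qquad {\leq}\#X\;r.\lnot\Big(C_0 \sqcup \bigsqcup_{i \in \{1,\ldots,k\} \setminus X} C_i\Big). \]
Indeed, join each index $i \geq 1$ to the successors satisfying $C_i$. The first family is Hall's condition for a matching that covers the indices. The second is Hall's condition for a matching that covers the successors outside $C_0$, and it bounds their number by $k$. By the Mendelsohn-Dulmage theorem~\cite{MD58}, if finite sets on opposite sides of a bipartite graph are each covered by a matching then one matching covers both. So a disjunction over the permitted vectors expresses (iii).

Apply the same argument to the successors other than a given one. This yields, for vertices $\sigma$, $\sigma'$, an existential role $r[E_{\sigma,r,\sigma'}]$. It contains an $r$-edge $\tuple{y,z}$ iff some map with $g(z) = \sigma'$ meets all requirements on an $L$-choice for $\tuple{y,\sigma,r}$, except possibly $\sigma' \in L(z)$. When $Q \notin \Phi$, let $E_{\sigma,R,\sigma'}$ be $\top$ if $G$ has an $R$-edge from $\sigma$ to $\sigma'$, and $\bot$ otherwise. In that case $R[E]$ below stands for $R$ if $E$ is true, and the transition is omitted if $E$ is false.

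Consider (ii) for $\tuple{q_0} \in \tau$. Take the automaton with states $\tuple{\sigma,q}$ and initial state $\tuple{\tau,q_0}$, in which $\tuple{\sigma,q}$ is final iff $q$ is. A transition $C?$ from $q$ to $q'$ with $C \in \sigma$ gives an $\varepsilon$-transition from $\tuple{\sigma,q}$ to $\tuple{\sigma,q'}$. A transition $R$ from $q$ to $q'$ gives transitions $R[E_{\sigma,R,\sigma'}] \circ \theta^j_{\sigma'}?$ from $\tuple{\sigma,q}$ to $\tuple{\sigma',q'}$. By Kleene's theorem this automaton defines an existential role $R_1$. The requirement is expressed by $\theta^j_\tau \sqcap \E R_1.\top$.

Consider (i). Take the automaton whose states are the sets of vertices, with initial state $\{\tau\}$ and final state $\emptyset$. It has transitions $(\lnot\theta^j_\sigma)?$ from $X$ to $X \setminus \{\sigma\}$, and transitions
\[ R\Big[\lnot\bigsqcup_{\sigma \in X,\ \sigma' \notin Y} E_{\sigma,R,\sigma'}\Big] \quad\text{from $X$ to $Y$.} \]
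It defines a universal role $R_2$. If a walk has a lift from $\tau$ then, in every run on that walk, the current state contains the current vertex of the lift. So the walk is not accepted. Conversely, some run keeps exactly the set of last vertices of the lifts of the prefix read so far. So a walk without a lift is accepted. Hence $\V R_2.\bot$ expresses (i). \myend
\end{proof}

\subsubsection*{The set $\Theta$.}
A \emph{mosaic} is a pair consisting of a set of subsets of $\Gamma$ and a subset of $\Gamma$. Let $m$ be the number of mosaics, $d = 2m+1$ and $N = md$. For each of the finitely many graphs $G$, put all $\theta^N_\tau$ into $\Theta$. If $U \in \Phi$, add all $\E U.\theta^N_\tau$ and $\V U.\bigsqcup_\tau \theta^N_\tau$, where $\tau$ ranges over the vertices of $G$.

Assume $(\mI,x) \leq_\Theta (\mI',x')$, and from now on let $G$ be the type graph of $\mI$. In $\mI$ we have $\tp(y) \in L^j(y)$ for all $y$ and $j$, since the true types provide all lifts and choices. Therefore, in $\mI'$:
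\begin{itemize}
\item[(H1)] $\tp(x) \in L^N(x')$, and $\tp(a^\mI) \in L^N(a^{\mI'})$ for all $a$;
\item[(H2)] if $U \in \Phi$ then every vertex of $G$ lies in some $L^N(y)$, and no $L^N(y)$ is empty.
\end{itemize}

The sets $\{\tuple{X,\tp(y)} \mid y \in \Delta^{\mI'},\ X \subseteq L^j(y)\}$ for $j = 0,d,\ldots,md$ form a decreasing sequence of $m+1$ non-empty sets of mosaics. Two consecutive ones coincide. So we can fix $j \leq N-d$ such that:
\begin{itemize}
\item[(H3)] for every $y \in \Delta^{\mI'}$ there is $\hat y \in \Delta^{\mI'}$ with $\tp(\hat y) = \tp(y)$ and $L^j(y) \subseteq L^{j+d}(\hat y)$.
\end{itemize}
If $y$ is named then $\hat y = y$, and hence $L^j(y) = L^{j+d}(y)$.

\begin{lemma}\label{lem:right}
There are an interpretation $\mJ'$, finite if $Q \notin \Phi$, a labelling $L$ of $\mJ'$, and elements $v_y \in \Delta^{\mJ'}$ for $y \in \Delta^{\mI'}$, such that:
\begin{itemize}
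\item $L^+ = L$, and $v$ satisfies the atoms of $\tau$ whenever $\tau \in L(v)$;
\item $\tp(v_y) = \tp(y)$, $L^N(y) \subseteq L(v_y)$, and $a^{\mJ'} = v_y$ for $y = a^{\mI'}$;
\item every $L(v)$ contains $L^N(y)$ for some $y \in \Delta^{\mI'}$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Case $Q \notin \Phi$.}
We build a forest with a map $\pi$ to $\Delta^{\mI'}$. Generation 0 consists of one root over each element of $\mI'$. For $i < m$, attach to each node $v$ of generation $i$ infinitely many fresh copies of each walk of positive length from $\pi(v)$. These copies are called \emph{branches}, and their new nodes have generation $i+1$. A step $r^-$ is copied as an $r$-edge in the opposite direction. A simple path in the forest uses edges of at most $2m$ branches.

A \emph{section} from a node $v_0$ is an edge-preserving map $f$ into $G$, defined on the nodes reachable from $v_0$ by basic roles, with two properties. First, $f(v) \in L^j(\pi(v))$ for all $v$. Second, if $v$ has generation below $m$ then each eventuality in $f(v)$ is fulfilled by the one-vertex path $f(v)$ or by the image of a branch attached to $v$.

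We claim that each $\tau \in L^{j+d}(\pi(v_0))$ is the value at $v_0$ of a section from $v_0$. Define $f$ outwards from $v_0$. Suppose $f(v) \in L^{k+1}(\pi(v))$ has been chosen. The branches containing $v$, other than the one along which $v$ was reached, have no other values yet. If $v$ has generation below $m$, use (ii) to give each eventuality of $f(v)$ that needs it an unused branch attached to $v$, with a fulfilling $L^k$-lift. On each remaining branch, use (i) to choose an $L^k$-lift of the part after $v$ and, if $I \in \Phi$, of the reversed part before $v$. The superscript drops by one per branch on the path from $v_0$. It therefore stays at least $j+d-2m = j+1$, which proves the claim.

Let $\Lambda(v)$ be the set of values at $v$ of all sections, from any node, that are defined at $v$. Then
\[ L^{j+d}(\pi(v)) \subseteq \Lambda(v) \subseteq L^j(\pi(v)). \]
Let $\mu(v)$ be the mosaic $\tuple{\Lambda(v),\tp(\pi(v))}$. As there are only $m$ mosaics, for some $i < m$ every mosaic of a node of generation $i+1$ already occurs in an earlier generation. Let the domain and the edges of $\mJ'$ be the images under $\mu$ of the forest restricted to generations at most $i+1$. Put $L(\tuple{X,\sigma}) = X$ and $\lambda(\tuple{X,\sigma}) = \sigma$. Interpret concept names according to $\lambda$, let $v_y$ be the mosaic of the root over $y$, and interpret individual names as required.

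By (H3) and the displayed inclusions, all nodes over a named element have the same mosaic. This gives (a) of Lemma~\ref{lem:truth} for the type graph of $\mI'$. Conditions (b) and (e) are clear, and (d) is vacuous. Every element of $\mJ'$ is $\mu(v)$ for a node $v$ of generation at most $i$, and the branches attached to $v$ map to walks of $\mJ'$. This gives (c), so $\lambda$ gives the true types. By the second property of sections, it also gives (ii) for every $\tau \in L(\mu(v))$.

For (i), take an $R$-edge of $\mJ'$, the image of an $R$-edge from $v$ to $v'$, and let $\tau \in \Lambda(v)$. Then $\tau = f(v)$ for a section $f$, and $f(v') \in \Lambda(v')$ is an $R$-successor of $\tau$ in $G$. So walks can be lifted step by step. The remaining assertions follow from the displayed inclusions.

\medskip\noindent
\textbf{Case $Q \in \Phi$.}
Now $I \notin \Phi$, and successors may not be duplicated. For each $y \in \Delta^{\mI'}$ we construct a \emph{fragment} $F_y$. Select the following walks from $y$:
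\begin{itemize}
\item for each $\tau \in L^{j+d}(y)$ and each eventuality in $\tau$, a shortest walk having an $L^{j+d-1}$-lift from $\tau$ that fulfils it;
\item for each eventuality in $\tp(y)$, a shortest walk whose types fulfil it.
\end{itemize}
There are at most $(2^{\#\Gamma}+1)\cdot\#\Gamma \leq m$ selected walks. The \emph{inner nodes} of $F_y$ are the walk of length 0, which is the root, and those prefixes of selected walks that visit no named element after the start. The \emph{exits} are all other one-step extensions of inner nodes. Edges correspond to one-step extensions, and $\pi(v)$ is the last element of the walk $v$. So the $r$-children of an inner node $v$ correspond bijectively to the $r$-successors of $\pi(v)$.

Define a labelling $\Lambda$ of $F_y$ from the bottom up. At an exit, $\Lambda(v) = L^j(\pi(v))$. At an inner node, $\Lambda(v)$ consists of the $\tau \in L^j(\pi(v))$ that have a $\Lambda$-choice for every $r$.

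We claim that $L^{j+2k}(\pi(v)) \subseteq \Lambda(v)$ if the tree of inner nodes at or below $v$ has at most $k$ leaves. This is clear for exits, which covers $k = 0$. Let $v$ be inner and $\tau \in L^{j+2k}(\pi(v))$. Take a path from $v$ to a leaf of that tree, and an $L^{j+2k-1}$-lift of it from $\tau$. Each vertex of the lift has $L^{j+2k-2}$-choices for all $r$. For the role of the next step, the choice can be taken to agree with the lift. At every child $v'$ off the path, $L^{j+2k-2}(\pi(v')) \subseteq \Lambda(v')$ by induction on $k$. Going backwards along the path, all vertices of the lift therefore lie in $\Lambda$. This proves the claim. In particular,
\[ L^{j+d-1}(\pi(v)) \subseteq \Lambda(v) \quad\text{for every node $v$ of $F_y$.} \]

To obtain $\mJ'$, start with one copy of each $F_y$ and call its root $v_y$. Identify an exit over a named element $z$ with $v_z$. Identify an exit over an unnamed element $z$ with the root of a fresh copy of $F_{\hat z}$. Repeat this for the new copies, indefinitely. The elements of $\mJ'$ are the inner nodes of all copies. Put $\lambda(v) = \tp(\pi(v))$, and interpret the names as in the first case. Put $L(v) = L^{j+d}(\pi(v))$ at roots and $L(v) = \Lambda(v)$ elsewhere.

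A type containing a nominal occurs only at the corresponding $v_z$. The identifications preserve types and keep distinct $r$-children of a node distinct. So (a), (b), (d) and (e) of Lemma~\ref{lem:truth} hold. By (H3), the label of an exit is contained in the label of the root replacing it. Hence $\Lambda$-choices are $L$-choices. So every $\tau \in L(v)$ satisfies (iii), and therefore (i).

We prove (ii) at roots by induction on the length of the selected walk. By the last display, its lift is an $L$-lift up to and including its first exit. If it meets no exit, we are done. Otherwise that exit lies over a named element $z$, and is reached with a vertex $\sigma \in L^{j+d-1}(z) = L(v_z)$ and an automaton state $q'$. The rest of the lift fulfils $\tuple{q'}$, and $\tuple{q'} \in \sigma$ by (F1). Thus the walk selected for $z$, $\sigma$ and $\tuple{q'}$ is shorter, and the inductive assumption applies at $v_z$.

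At any other node, use (F2) and $L$-choices to defer an eventuality until it is fulfilled or reaches a root. One of these happens because fragments have finite depth. So (ii) holds everywhere. The same two arguments, with the second family of selected walks and with $\lambda$ in place of lifts and choices, prove (c). Hence $\lambda$ gives the true types. The remaining assertions follow from $L^{j+d}(\pi(v)) \subseteq L(v) \subseteq L^j(\pi(v))$. \myend
\end{proof}

\subsubsection*{The interpretation $\mJ$.}
Take $\mJ'$ and $L$ from Lemma~\ref{lem:right}. Each element $u$ of $\mJ$ will have components $v \in \Delta^{\mJ'}$ and $\tau \in L(v)$, and every such pair will occur. We let $Z$ relate $u$ to $v$, put $\lambda(u) = \tau$, and interpret concept names according to $\lambda$. We let $a^\mJ$ have the components $a^{\mJ'}$ and $\tp(a^\mI)$, which (H1) permits. Note that $\{a\} \in \tau \in L(v)$ forces $\tau = \tp(a^\mI)$ and $v = a^{\mJ'}$.

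\medskip\noindent
\textbf{Case $Q \notin \Phi$.}
The elements are just the pairs $\tuple{v,\tau}$, so $\mJ$ is finite. There is an $r$-edge between two pairs iff there is one in both components. Conditions (a), (b) and (3) are immediate. Conditions (4) and (c) follow from (i) and (ii).

\medskip\noindent
\textbf{Case $Q \in \Phi$.}
Call a stopping eventuality in $\tau$ \emph{open} if the one-vertex path $\tau$ does not fulfil it. The elements are the triples $\tuple{v,\tau,\varrho}$, where $\varrho$ lists the open eventualities of $\tau$ without repetition. If $\tau$ contains a nominal, only one fixed list is allowed. This gives (a).

For each triple, fix $L$-choices $g_r$ for $\tuple{v,\tau,r}$, and use (F2) to defer each open eventuality to one successor whose $g_r$-value contains the deferred eventuality. If $\varrho$ is non-empty, do this so that its head follows the first step of a shortest fulfilling $L$-lift. Call the length of that lift the \emph{rank} of the triple.

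The $r$-successors of the triple are the triples $\tuple{v',g_r(v'),\varrho'}$, one for each $r$-successor $v'$ of $v$. The list $\varrho'$ starts with the open eventualities deferred to this successor, ordered by their earliest sources in $\varrho$. By the definition of $M^K$, a stopping eventuality deferred to a type containing a nominal is not open there. So the fixed lists cause no conflict. Conditions (b), (d) and (3)--(5) hold by construction. It remains to check (c).

Follow an open eventuality through its deferrals while it stays open. Its position in the list never increases. If the position is unchanged in some step then the head was deferred to the same successor and is still open and first, so the rank decreases. Thus the pair of position and rank decreases lexicographically, and the process ends. This proves (c) for stopping eventualities.

For an original automaton $M$, we prove the following by induction on $n$. If a walk of length $n$ from $z \in \Delta^\mI$ is accepted from $q$, and $\lambda(u) = \tp(z)$, then the image of a walk from $u$ fulfils $\tuple{q}$. Let $K$ consist of the pairs $\tuple{a,q'}$ such that $\{a\}$ is a nominal of $\LP$ and some walk from $a^\mI$ of length less than $n$ is accepted from $q'$. Cut the given walk at the first named element after its start, if there is one. The result is accepted by $M^K$ from $q$. So the corresponding stopping eventuality is in $\lambda(u)$, and is fulfilled by the image of a walk from $u$. Either this image fulfils $\tuple{q}$ in $M$, or it takes $M$ to a state $q'$ at $a^\mJ$ with $\tuple{a,q'} \in K$. In the latter case the inductive assumption completes the walk.

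\medskip
In both cases (1) holds by definition, (2) holds by Lemma~\ref{lem:right}, and (H2) gives (e) and~(6). So $Z$ is an $\LP$-comparison, and $\lambda$ gives the true types by Lemma~\ref{lem:truth}. By (H1), some $u \in \Delta^\mJ$ has the components $v_{x'}$ and $\tp(x)$. Then
\[ (\mI,x) \equiv_\Gamma (\mJ,u) \cmp (\mJ',v_{x'}) \equiv_\Gamma (\mI',x'), \]
which proves Theorem~\ref{thm:main}. \myend

\subsection*{Proof of Theorem~\ref{thm:notsp}}

In this proof, walks may use inverse roles. A \emph{template} consists of a finite interpretation $\mH$ of $s$ and $A$, elements $o,o' \in \Delta^\mH$, subsets $P,P' \subseteq \Delta^\mH$, and a relation $W$ on $\Delta^\mH$ containing $\tuple{o,o'}$. We require:
\begin{itemize}
\item[(T1)] $W$ preserves $A$ and $\E s.\Self$, and satisfies (5) for $s$ and $s^-$;
\item[(T2)] if $W(i,i')$ and $i' \in P'$ then $i \in P$;
\item[(T3)] for every walk from $o$ there is a walk from $o'$, and conversely, such that the two use the same roles, are related pointwise by $W$, and end in a pair $\tuple{i,i'}$ with $i \in P \Leftrightarrow i' \in P'$.
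\end{itemize}

Let $V_0 = \{p_0,p'_0\}$, and let $V_{h+1}$ consist of all pairs $\tuple{i,f}$ with $i \in \Delta^\mH$ and $f : \Delta^\mH \to V_h$. The interpretation $\mI_\mH$ consists of all levels $V_h$ and one isolated element, which interprets all individual names. The element $\tuple{i,f}$ has the single $r$-successor $f(i)$. Its $s$-successors are the $\tuple{i_1,f}$ with $s^\mH(i,i_1)$, and it satisfies $A$ iff $i$ does. The name $B$ holds everywhere except at $p'_0$. A name $B'$, if present, holds only at $p'_0$. There are no other edges or labels.

Let $f_h$ take the value $p_h$ on $P$ and $p'_h$ elsewhere. Define $f'_h$ in the same way from $P'$. Put $p_{h+1} = \tuple{o,f_h}$ and $p'_{h+1} = \tuple{o',f'_h}$.

\begin{lemma}\label{lem:templ}
Fix a template and allow all five features.
\begin{enumerate}
\item For every semi-positive concept $C$ and all sufficiently large $h$, if $C$ holds at $p_h$ then it holds at $p'_h$. This is true in $\mI_\mH$, and also after deleting the levels above $V_h$.
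\item For every concept $C$ without $A$ and $\Self$ and all sufficiently large $h$, the elements $p_h$ and $p'_h$ of $\mI_\mH$ agree on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_h$ be the least relation that contains the identity, contains the \emph{seeds} $\tuple{\tuple{i,f_k},\tuple{i',f'_k}}$ with $W(i,i')$ and $k \geq h$, and is closed under the following rule. If $f$ and $f'$ agree outside one argument $i_0$ and $Z_h(f(i_0),f'(i_0))$ holds, then $Z_h(\tuple{i,f},\tuple{i,f'})$ holds for all $i$.

Related elements lie on the same level, $Z_{h+1} \subseteq Z_h$, and $Z_h(p_{h+1},p'_{h+1})$ holds. By (T1), $Z_h$ preserves all atoms. Related elements agree on the atoms other than $A$ and $\E s.\Self$.

\emph{Successors.} If $Z_{h+1}(u,u')$ holds then, for every basic role $R$, $Z_h$ contains a bijection between the $R$-successors of $u$ and of $u'$. This is clear for $u = u'$. Otherwise:
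\begin{itemize}
\item For $r^-$, map $\tuple{i,f}$ with $f(i) = u$ to $\tuple{i,f'}$, where $f'$ is $f$ with the value at $i$ changed to $u'$.
\item For $s$ and $s^-$, use (T1) at a seed. At a pair given by the rule, map $\tuple{i_1,f}$ to $\tuple{i_1,f'}$.
\item For $r$ at a seed, (T2) shows that the two successors are equal or form the pair $\tuple{p_k,p'_k}$, which is a seed of $Z_h$. At a pair given by the rule, they are equal if $i \neq i_0$, and they form the premise of the rule if $i = i_0$.
\end{itemize}

\emph{Walks.} If $Z_{h+1}(u,u')$ holds then every walk from either element is matched, pointwise in $Z_h$ and with the same roles, by a walk from the other. Once the two current elements are equal, we copy the rest of the walk. Until then we keep a derivation of the current pair from a seed, and use the bijections above. An $r^-$-step adds an application of the rule. At a pair given by the rule, an $r$-step removes the last application or makes the elements equal, and steps $s$, $s^-$ keep the premise. So the seed changes only through steps $s$, $s^-$ and $r$ taken at the seed itself.

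After the first $r$-step at the seed, the elements are equal or form a seed $\tuple{p_k,p'_k}$ of $Z_h$. In the latter case we look ahead. Consider the rest of the given walk, up to its end, the next $r$-step at the seed, or the first $r$-step with $i \neq i_0$ at a pair given by the rule. The given walk alone determines this part and which of its steps are taken at the seed. The steps $s$, $s^-$ taken at the seed form a walk in $\mH$ from $o$ or $o'$. Answer them as (T3) prescribes, and answer the other steps as before. If the part ends with an $r$-step at the seed then, by (T3), that step makes the elements equal. This proves the assertion about walks.

For assertion 1, we show by induction that each semi-positive concept is preserved by $Z_h$ for all large $h$. Atoms, $\top$, $\bot$, $\sqcap$ and $\sqcup$ are clear. The concepts $\E U.C$ and $\V U.C$ have the same value at all elements. For the other constructors, suppose $Z_h$ preserves the semi-positive constituents, including those occurring in tests. Then $Z_{h+1}$ preserves number restrictions by the bijections. It preserves $\E R.C$ by matching a walk from the left element, since tests $D?$ pass from left to right. It preserves $\V R.C$ by matching a walk from the right element, since tests $(\lnot D)?$ pass from right to left.

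The bound on $h$ depends only on the concept, and the argument remains valid after deleting all levels above a given one. Assertion 2 follows by the same induction, with agreement in place of preservation, which also covers negation. \myend
\end{proof}

\emph{The template for $Q$.} Let $\Delta^\mH = \{0,1,2,3\}$, with $s$-edges from 0 to 1, 2 and 3. Put
\[ A^\mH = \{3\},\quad o = o' = 0,\quad P = \{1,3\},\quad P' = \{3\}. \]
Let $W$ be the identity together with $\tuple{1,3}$ and $\tuple{2,1}$. Conditions (T1) and (T2) are immediate. For (T3), answer a left walk by replacing 1 with 3, and a right walk by replacing 1 with 2.

The role $s[{\geq}1\,s.A]$ leads from 0 exactly to 1 and 2. So $s[{\geq}1\,s.A] \circ r$ can lead from $p_{h+1}$ to $p_h$, but leads from $p'_{h+1}$ only to $p'_h$. Hence $C_Q$ holds at every $p_h$ and at no $p'_h$.

\emph{The template for $\Self$.} Let $\Delta^\mH = \{1,\ldots,5\}$. Let $s^\mH$ be symmetric, with edges $\{1,2\}$, $\{2,3\}$, $\{4,5\}$ and loops at 1, 3, 4, 5. Put
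\[ A^\mH = \emptyset,\quad o = 1,\quad o' = 4,\quad P = \{1,3\},\quad P' = \{4\}, \]
and $W = (\{1,3\} \times \{4,5\}) \cup \{\tuple{2,5}\}$. Each of 1, 2, 3 has two neighbours, at least one of them in $P$. Mapping that one to 4 and the other to 5 gives the bijections in (T1). Loops are preserved, and (T2) is clear. For (T3), answer a left walk by mapping 1 and 3 to 4, and 2 to 5. Answer a right walk by staying at 1, except that the last step goes to 2 if the walk ends in~5.

The role $T$ leads from 1 exactly to 1 and 3, and it can lead from 4 to 5. So $T \circ r$ leads from $p_{h+1}$ only to $p_h$, and can lead from $p'_{h+1}$ to $p'_h$. Hence $C_\Self$ holds at every $p_h$ and at no $p'_h$.

In both cases, these truth values survive deleting the levels above $V_h$. By Lemma~\ref{lem:templ}, the concept is not equivalent to a semi-positive one on finite interpretations. Moreover, for each finite $\Theta \subseteq \Lsp$ and large $h$ we have $(\mI_\mH,p_h) \leq_\Theta (\mI_\mH,p'_h)$. By Example~\ref{ex:bad}, $\cmp_\Gamma$ fails for this pair when $\Gamma$ contains the concept. \myend

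\subsection*{Proof of Theorem~\ref{thm:never}}

In each case we give concepts $C$, $D$ such that no comparison relates an instance of $C$ to an instance of $D$. We also give an interpretation $\mN$ with elements $n_h$, $n'_h$ such that:
\begin{itemize}
\item each concept of $\LP$ has the same value at $n_h$ and $n'_h$ for all large $h$;
\item for each $h \geq 1$ there are $y \in C^\mK$ and $y' \in D^{\mK'}$, in some interpretations $\mK$ and $\mK'$, with $(\mK,y) \cmp (\mN,n_h)$ and $(\mN,n'_h) \cmp (\mK',y')$.
\end{itemize}
This suffices. For any finite set $\Theta$ of preserved concepts and large $h$, we get $(\mK,y) \leq_\Theta (\mK',y')$. So no member of $\Theta$ separates $C$ from $D$, and $\leq_\Theta$ does not imply $\cmp_{\{C,D\}}$.

\medskip\noindent
\textbf{Case $\Self \in \Phi$.} Let
\begin{align*}
C &= \V\big(s \circ (A? \sqcup ((\lnot A)? \circ s)) \circ r\big)^*.B,\\
D &= \E\big(s \circ (\E s.\Self)? \circ r\big)^*.\lnot B.
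\end{align*}
Given a comparison, each iteration of the role in $D$ on the right can be answered by an iteration of the role in $C$ on the left. After the $s$-step the right element has a loop, so (4) provides a second $s$-step on the left whenever $A$ fails there. Since $B$ is preserved, no instance of $C$ is related to an instance of $D$.

Take the template for $\Self$. Form $\mN$ from $\mI_\mH$ by replacing each element $u$ of the levels by $\tuple{u,0}$ and $\tuple{u,1}$. Let $s$-edges change the bit and $r$-edges keep it. Let $A$ hold everywhere, and let the other names be inherited. Then $\mN$ has no loops, and the projection to $\mI_\mH$ is a bisimulation for the language without $A$ and $\Self$. In $\mN$, the atom $A$ can be replaced by $\top$ and the $\Self$-atoms by $\bot$. So Lemma~\ref{lem:templ} gives the first requirement for $n_h = \tuple{p_h,0}$ and $n'_h = \tuple{p'_h,0}$.

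Let $\mK$ be $\mN$ with $A$ restricted to the copies of the elements $\tuple{i,f}$ with $i \in \{1,3\}$. The identity is a comparison from $\mK$ to $\mN$. One iteration of the role in $C$ leads from a copy of $p_{k+1}$ only to copies of $p_k$, so $n_h \in C^\mK$. Let $\mK'$ be $\mI_\mH$ with $A$ true everywhere. The projection is a comparison from $\mN$ to $\mK'$, and $p'_h \in D^{\mK'}$.

\medskip\noindent
\textbf{Case $\{Q,I\} \subseteq \Phi$ and $\Self \notin \Phi$.}
Here an edge means an $r$-edge or an $s$-edge. Take new concept names $M_0,\ldots,M_4$, called markers. With $^*$, inverse roles and number restrictions we can say the following about an element $x$:
\begin{itemize}
\item $x$ satisfies $M_0$ and has no incoming edge from a marked element;
\item every element reachable from $x$ by one or more edges has exactly one marker, which is not $M_0$, and exactly one incoming edge from a marked element;
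\item each of these elements, and $x$ itself, has at most one outgoing edge into each $M_k$.
\end{itemize}
The part reachable from $x$ along edges is then a tree. The markers order the children of each node, and the parent of a node is its only marked predecessor.

A finite automaton with tests can traverse this tree depth-first, remembering the marker of a node when it moves to the parent. The traversal ends at the root iff the tree is finite. On the way, the automaton checks that each leaf satisfies exactly one of $B$ and $B'$, and counts the $B$-leaves modulo~2. Let $C$ be the conjunction of the three conditions and the concept saying that the traversal ends successfully with an even count. Define $D$ in the same way, with other markers $M'_0,\ldots,M'_4$ and an odd count.

Suppose a comparison relates an instance of $C$ to an instance of $D$. By (5), it contains an isomorphism between the two unlabelled trees. By (2), this isomorphism maps $B$-leaves to $B$-leaves and $B'$-leaves to $B'$-leaves. The two counts are then equal, a contradiction.

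Take the template for $Q$. Let $\mN$ be $\mI_\mH$ with $A$ and all $M'_k$ empty, and all $M_k$ true everywhere. These names can be replaced by $\bot$ or $\top$, so Lemma~\ref{lem:templ} gives the first requirement for $n_h = p_h$ and $n'_h = p'_h$. Let $\alpha_h$ and $\beta_h$ be the numbers of directed paths to $p_0$ from $p_h$ and from $p'_h$. Then
\[ \alpha_0 = 1,\quad \beta_0 = 0,\quad \alpha_{h+1} = 2\alpha_h + 2\beta_h,\quad \beta_{h+1} = \alpha_h + 3\beta_h. \]
So $\alpha_h$ is even and $\beta_h$ is odd for $h \geq 1$.

Let $\mK$ be the disjoint union of $\mN$ and the universal cover of the component of $p_h$, that is, the tree of non-backtracking two-way walks from $p_h$. Let $y$ be the root of that tree. The projection from $\mK$ onto $\mN$ is a bisimulation. Now shrink $M_0,\ldots,M_4$ in $\mK$ so that they mark exactly the part reachable from $y$ along edges, as the three conditions require. This is possible because each node has at most four outgoing edges. The projection remains a comparison. The marked tree is finite and has $\alpha_h$ leaves in $B$, so $y \in C^\mK$.

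Construct $\mK'$ and $y'$ from $p'_h$ in the same way, but leave all $M_k$ true everywhere and mark the part reachable from $y'$ with $M'_0,\ldots,M'_4$. The inverse of the projection is a comparison from $\mN$ to $\mK'$. Since $\beta_h$ is odd, $y' \in D^{\mK'}$. \myend

\end{document}
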